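# Accurate jump rates are not enough: lower bounds for Zig-Zag generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative model based on the Zig-Zag process approximates the data distribution when its backward jump rates are accurate on average and it is run in continuous time. We show that this guarantee does not extend to any sampler whose number of rate evaluations is fixed independently of the data. We take a standard Gaussian base distribution and any refreshment rate, and allow all randomised, adaptive samplers that see the data only through estimated density ratios. Let the dimension $d$ and the bound $B$ on the ratios be large. For every sampler that evaluates at most $cdB$ individual ratios, we construct a data distribution and an estimate with error at most $e^{-cd}$ on which it fails. The continuous-time model is then within $e^{-cd}$ of the data in total variation, while the sampler does essentially no better in Wasserstein distance than returning the origin. Poisson thinning matches this number of evaluations up to logarithms when the error of the estimate is small enough. Without a bound on the ratios, estimates with error $M\le1$ leave a worst-case Wasserstein error of at least $c\sqrt d\,M^{4/d}$, for every $d\ge2$ and every finite budget.

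## 1 Introduction

A central result on diffusion models is that an accurate score is all one needs in order to sample. For data with bounded second moment, polynomially many evaluations of an $L^2$-accurate score produce a slightly smoothed sample, however rough the data are (Chen et al., 2023, 2026a). At small enough inverse-polynomial accuracy, the number of evaluations required is $\sqrt d$ up to logarithms (Xun and Price, 2026; Chen et al., 2026b; Wang and Zhang, 2026).

Bertazzi et al. (2024) replaced the diffusion by a piecewise deterministic Markov process. For the Zig-Zag process (ZZP) of Bierkens et al. (2019a), the role of the score is played by $d$ density ratios. If each ratio is learned with mean error $M$, their Theorem 1 gives

$$
\|\mu_\star-\mathcal L(\overline X_T)\|_{\mathrm{TV}}\le Ce^{-\gamma T}+4MTd, \tag{1}
$$

where $\mu_\star$ is the data distribution and $\overline X$ is the approximate backward process in continuous time. The bound leaves out the error of simulating this process. The analyses of discretisation schemes in Bertazzi et al. (2022, 2023) assume regular rates, and the case of diffusions suggests that such assumptions could be removed.

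In this work we prove that they cannot simply be removed, whatever the algorithm. The obstruction is that each coordinate of the ZZP has a positive probability of making no jump, in which case it carries the finest features of the data along unchanged. This atom in the transition law is familiar from the telegraph process (see Duong et al., 2025). We use it to confine the information about the large-scale shape of the data to a set that the forward process typically occupies, but that a sampler cannot find.

For a standard Gaussian base distribution and any refreshment rate, we obtain the following worst-case results.

1. For large $d$ and $B$, data with ratios bounded by $B$ require at least $cdB$ evaluations of individual ratios, even when $M=e^{-cd}$. With fewer, the Wasserstein error is nearly that of the constant output $0$ (Theorem 1).
2. For $e^{-cd}\le M\le c'/(d\log(dB))$, the number of such evaluations needed for constant total variation error is $dB$ up to logarithms (Corollary 1).
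3. With no bound on the ratios, every finite budget leaves a Wasserstein error of at least $c\sqrt d\,M^{4/d}$, for all $d\ge2$ and $M\le1$ (Theorem 2). The linear dependence on $M$ in (1) thus turns into a curse of dimensionality.

The closest earlier work is Xun and Price (2026). From it we take the idea of planting a code in the data and answering queries as if the code were absent. Such answers are accurate at high noise because the code averages out. At low noise they are allowed because the queries are atypical. For diffusions, a window of informative noise levels separates the two regimes, and the lower bound is the cost of finding it. Our construction makes the regimes overlap, so the cost is not bounded by any function of $d$.

Linear codes also appear in the lower bound of Anari et al. (2024), and our high-noise estimate is in the spirit of Haramaty et al. (2018). Chevallier (2026) and Lu and Luo (2026) study the complexity of piecewise deterministic Monte Carlo. That is a different problem, in which the target potential is available.

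## 2 Zig-Zag generative models

### 2.1 The Zig-Zag process and its time reversal

Let $\pi$ be the standard normal distribution on $\mathbb R^d$, let $\nu$ be uniform on $\{\pm1\}^d$, and set $\Pi=\pi\otimes\nu$. We write $\pi_1,\nu_1,\Pi_1$ when $d=1$. The total variation distance takes values in $[0,1]$, and $W_1$ is the Wasserstein distance for the Euclidean norm.

The ZZP $Z_t=(X_t,V_t)$ starts from $\mu_\star\otimes\nu$ and moves with velocity $V_t$. The map $\mathscr R_i$, which changes the sign of $v_i$, is applied at rate

$$
\lambda_i(x,v)=(v_ix_i)_++\lambda_r ,
$$

where $\lambda_r\ge0$ is fixed throughout. Given $Z_0$, the coordinates evolve independently, and $\Pi$ is invariant. We rely on two known facts.

**Time reversal** (Bertazzi et al., 2024, Propositions 2 and 4). Let $p_t(v|x)$ be the law of $V_t$ given $X_t=x$, and let

$$
r_i(x,v,t)=p_t(\mathscr R_iv|x)/p_t(v|x).
$$

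The process $(Z_{T-t})_{t\le T}$ moves with velocity $-v$ and applies $\mathscr R_i$ at rate $r_i(x,v,T-t)\lambda_i(x,\mathscr R_iv)$. We use this only when $\mathrm d\mu_\star/\mathrm d\pi$ is bounded away from zero and infinity.

**Ergodicity** (Bierkens et al., 2019b, Theorem 2 and Lemma 11). For $d=1$ there are $\gamma>0$ and $\mathcal V\in L^1(\Pi_1)$ such that

$$
\|\mathcal L(Z_t\mid Z_0=z)-\Pi_1\|_{\mathrm{TV}}\le\mathcal V(z)e^{-\gamma t}. \tag{2}
$$

Let $P_t$ be the semigroup of the reversed stationary ZZP in dimension one, for which $r_1\equiv1$. It is a contraction for the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of $L^1(\Pi_1)$ and $L^2(\Pi_1)$. We regard functions of $x$ as functions of $(x,v)$. If $\mu_\star=F\pi$, then $Z_t$ has density $F_t=P_t^{\otimes d}F$ with respect to $\Pi$, and

$$
r_i(x,v,t)=F_t(x,\mathscr R_iv)/F_t(x,v). \tag{3}
$$

We split $P_t=A_t+K_t$ according to whether there is no jump or at least one. Thus

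$$
A_tg(x,v)=\overleftarrow\alpha_t(x,v)\,g(x-tv,v),\qquad \overleftarrow\alpha_t(x,v)=\exp\Big(-\lambda_rt-\int_0^t(u-vx)_+\,\mathrm du\Big).
$$

### 2.2 Data, estimates and samplers

**H1($B$).** It holds that $\mu_\star=F\pi$, where $F>0$ and $F(x)\le BF(x')$ whenever $x$ and $x'$ differ in one coordinate.

Changing $v_i$ affects only the $i$-th factor of the kernel $P_t^{\otimes d}$. Hence H1($B$) implies $1/B\le r_i\le B$.

An *estimate* is a measurable function $s=(s_1,\dots,s_d)$ of $(x,v,t)$ with non-negative entries. Set $\Lambda(y)=1+\lambda_r+|y|$.

**H2($M$).** For all $t\ge0$ and all $i$, it holds that $\mathbb E\big[|s_i-r_i|(X_t,V_t,t)\,\Lambda(X_{t,i})\big]\le M$.

Since $\Lambda(x_i)\ge\lambda_i(x,\mathscr R_iv)$, this implies the accuracy condition behind (1). The *continuous-time model* $(\overline X_t,\overline V_t)_{t\le T}$ is the reversed process with $s$ in place of $r$, started from $\Pi$.

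A *sampler with budget $N$* is a randomised algorithm that makes at most $N$ queries and returns a point $Y\in\mathbb R^d$. A query is a tuple $(i,x,v,t)$, chosen as a measurable function of the random seed and the earlier answers. Its answer is $s_i(x,v,t)$. The sampler has no other access to $\mu_\star$, and its computations are free.

One evaluation of the whole network counts as $d$ queries. The definition covers splitting schemes, adaptive step sizes, and any horizon, noise schedule or early stopping rule.

### 2.3 Simulating the backward process by thinning

The following upper bound is our benchmark. It combines Poisson thinning (Lewis and Shedler, 1979) with the coupling behind (1), and we claim no novelty for it.

**Proposition 1.** *Assume H1($B$), H2($M$) and $s_i\le B$ for all $i$. Let $D_T=\|\mathcal L(Z_T)-\Pi\|_{\mathrm{TV}}$. Then $D_T\le\Pi_1(\mathcal V)\,dBe^{-\gamma T}$ and*

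$$
\|\mu_\star-\mathcal L(\overline X_T)\|_{\mathrm{TV}}\le D_T+MTd .
$$

*For every $\varepsilon>0$, a sampler with budget $\varepsilon^{-1}dBT\big(\lambda_r+\sqrt{2\log(2B)}\big)$ has total variation error at most $D_T+MTd+\varepsilon$.*

The proof is in Appendix D.

## 3 Lower bounds in total variation and Wasserstein distance

**Theorem 1.** *For every $\lambda_r\ge0$ and $\delta\in(0,1)$ there are $c,d_0,B_0>0$ with the following property. Let $d\ge d_0$ and $B\ge B_0$, and consider any sampler with budget $N\le cdB$. There are a distribution $\mu_\star$ satisfying H1($B$) and $\int|x|^2\,\mathrm d\mu_\star\le(1+\delta)^2d$, and an estimate with entries in $[1/B,B]$ satisfying H2($e^{-cd}$), such that:*

*(i) the continuous-time model with $T=d$ satisfies $\|\mu_\star-\mathcal L(\overline X_T)\|_{\mathrm{TV}}\le e^{-cd}$;*

*(ii) for some Borel set $S$, the output of the sampler satisfies*

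$$
\mu_\star(S)\ge1-e^{-cd},\qquad \mathbb P\big(\operatorname{dist}(Y,S)\ge(1-\delta)\sqrt d\big)\ge1-e^{-cd}.
$$

The proof is in Appendix C.1. Part (ii) gives

$$
\|\mu_\star-\mathcal L(Y)\|_{\mathrm{TV}}\ge1-2e^{-cd},\qquad W_1(\mu_\star,\mathcal L(Y))\ge(1-2e^{-cd})(1-\delta)\sqrt d .
$$

The output $Y=0$ needs no queries and has Wasserstein error at most $(1+\delta)\sqrt d$. The leading constant is therefore optimal as $\delta\to0$.

Since $B$ is arbitrary, every finite budget is defeated in every dimension $d\ge d_0$. For example, $B=e^d$ forces exponentially many network evaluations. On the same data, $\widetilde O(\sqrt d)$ evaluations of a polynomially accurate score suffice to sample a slight Gaussian smoothing of $\mu_\star$ (Chen et al., 2026b, Theorem 1.1).

**Corollary 1.** *There are $c,c',C>0$, depending only on $\lambda_r$, such that the following holds for large $d$ and $B$ and for $e^{-cd}\le M\le c'/(d\log(dB))$. The least budget $N_\star$ that guarantees total variation error at most $1/10$ under H1($B$) and H2($M$) satisfies*

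$$
c\,dB\le N_\star\le C\,dB\log^{3/2}(dB).
$$

The lower bound is Theorem 1. For the upper bound, replace $s_i$ by $s_i\wedge B$, which preserves H2($M$). Then apply Proposition 1 with $\varepsilon=1/30$ and $T$ a large multiple of $\log(dB)$.

Our second theorem covers all dimensions from two on, and arbitrarily accurate estimates.

**Theorem 2.** *For every $\lambda_r\ge0$ there is $c>0$ with the following property. Let $d\ge2$ and $M\in(0,1]$, and consider any sampler with finite budget $N$. There are a distribution $\mu_\star$ with $\int|x|^2\,\mathrm d\mu_\star\le2d$, satisfying H1($B$) for some $B=B(\lambda_r,d,M,N)$, and an estimate satisfying H2($M$), such that*

$$
W_1(\mu_\star,\mathcal L(Y))\ge c\,\max\big\{\sqrt d\,M^{4/d},\ d^{-1}M^{1/(d-1)}\big\}.
$$

The proof is in Appendix C.2. To guarantee $W_1\le\varepsilon\sqrt d$ for $\varepsilon<c$, one thus needs $M\le(\varepsilon/c)^{d/4}$. A bound linear in $M$ is already impossible for $d=3$.

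Appendix C.3 justifies the following remarks.

**Remark 1 (Training loss).** In both theorems, the explicit ratio matching loss of Bertazzi et al. (2024) is at most $2dM$, where $M$ is the accuracy in H2.

**Remark 2 (Simplified model).** Theorem 1(ii) and Theorem 2 remain true if $r_i$ is replaced in H2 by $p_t(-v_i|x)/p_t(v_i|x)$. These are the ratios of the simplified model in Appendix D.1 of that paper.

**Remark 3 (Smooth data).** In both theorems, $\mu_\star$ can be given a $C^\infty$ density.

## 4 The hard instances

The data combine a code, which fixes their large-scale shape, with a fine comb in each coordinate.

**The code.** Let $q$ be prime. Let $\iota:\mathbb R\to\mathbb F_q$ be a piecewise constant labelling with $\pi_1(\iota=a)=1/q$ for all $a$. For $u\in\mathbb F_q$ put $\chi_u=\exp(2\pi\mathrm i\,u\iota/q)$. The weight $|u|$ of a word $u\in\mathbb F_q^d$ is its number of non-zero entries.

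Given $1\le k<d$, let $\mathsf D\subset\mathbb F_q^d$ be a maximal subspace with no non-zero word of weight at most $k$, and let $\mathsf C=\mathsf D^\perp$. Every word is within Hamming distance $k$ of $\mathsf D$, since otherwise it could be adjoined to $\mathsf D$. This gives the bound of Varshamov (1957),

$$
|\mathsf C|=q^d/|\mathsf D|\le\sum_{j\le k}\binom dj(q-1)^j\le(eqd/k)^k. \tag{4}
$$

For $\beta\in(0,1)$ set $g_a=1-\beta+\beta q\mathbf 1_{\{\iota=a\}}$. For a shift $b\in\mathbb F_q^d$ define

$$
f(x)=\frac1{|\mathsf C|}\sum_{w\in b+\mathsf C}\prod_{j=1}^dg_{w_j}(x_j)=\sum_{u\in\mathsf D}\beta^{|u|}e^{-2\pi\mathrm i\,u\cdot b/q}\prod_{j=1}^d\chi_{u_j}(x_j). \tag{5}
$$

The second expression follows from $g_a=1+\beta\sum_{u\ne0}e^{-2\pi\mathrm i\,ua/q}\chi_u$ and the orthogonality of characters.

**The combs.** Partition $\mathbb R$ into *cells*, which are intervals of length at most $h$ on which $\iota$ is constant. Cut each cell into $n$ intervals of equal $\pi_1$-mass, and let $\tau(x)\in\{1,\dots,n\}$ be the index of the piece containing $x$. For $\eta\in(0,1)$ and $\vartheta\in\{1,\dots,n\}$ set

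$$
\omega_\vartheta=\eta+(1-\eta)\,n\mathbf 1_{\{\tau=\vartheta\}}.
$$

This function has $\pi_1$-average one on every cell. We call the pieces where $\tau=\vartheta$ its *teeth*.

**The data.** For $\theta\in\{1,\dots,n\}^d$ let $\mu_\star=F\pi$, where

$$
F=fG,\qquad G(x)=\prod_j\omega_{\theta_j}(x_j).
$$

Each $g_a\omega_\vartheta$ is a probability density with respect to $\pi_1$, so $\mu_\star$ is a mixture of product distributions. It satisfies H1($B$) whenever

$$
B\ge\frac{qn}{(1-\beta)\eta}. \tag{6}
$$

As $\mathsf D$ has no word of weight one, (5) shows that the $j$-th marginal of $\mu_\star$ is $\omega_{\theta_j}\pi_1$. This law can be coupled with $\pi_1$ within distance $h$, so $\int|x|^2\,\mathrm d\mu_\star\le(1+h)^2d$.

**The estimate.** One jump is enough to erase a fine comb (Appendix A). We therefore approximate $P_t\omega_\vartheta$ and its ratio by

$$
\overline\omega_{\vartheta,t}=K_t1+A_t\omega_\vartheta\in[\eta,n],\qquad \sigma_\vartheta(x,v,t)=\frac{\overline\omega_{\vartheta,t}(x,-v)}{\overline\omega_{\vartheta,t}(x,v)}.
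$$

The value $\sigma_\vartheta(x,v,t)$ depends on $\vartheta$ only through the two tests "$\vartheta=\tau(x-t)$" and "$\vartheta=\tau(x+t)$".

Let $\xi_j(x,t)$ be the indicator that $\theta_j\in\{\tau(x_j-t),\tau(x_j+t)\}$. Given a threshold $\ell\ge0$, define

$$
s_i(x,v,t)=\begin{cases}\sigma_{\theta_i}(x_i,v_i,t)&\text{if }\sum_j\xi_j(x,t)\le\ell,\\ r_i(x,v,t)&\text{otherwise.}\end{cases} \tag{7}
$$

Under (6), the entries of $s$ lie in $[1/B,B]$. A query can reveal something about $b$ only if it meets teeth in more than $\ell$ coordinates at once.

## 5 Discussion and conclusions

For Zig-Zag generative models with Gaussian base distribution, mean accuracy of the rates does not by itself yield a sampler. A discrete-time version of (1) must involve some further property of the data or of the estimate. If that property is H1($B$), then in the range of Corollary 1 thinning is optimal up to logarithms.

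The results concern the worst case over estimates. Our estimates are almost optimal for the training loss, but we do not claim that training finds them. We also do not treat the models based on the Bouncy Particle Sampler or Randomised Hamiltonian Monte Carlo. These draw from a learned conditional law, which is a different form of access to the data.

Two quantitative questions remain open here. Counted in evaluations of the whole network, our bounds are $\Omega(B)$ and $\widetilde O(dB)$, and we have not closed this gap. We also have no upper bound matching the exponents in Theorem 2.

# Appendix

Appendix A contains the one-dimensional estimates. Appendix B bounds the error of the estimate (7) and the information it reveals. Appendix C proves the theorems and remarks, and Appendix D proves Proposition 1.

The cell length $h$ is always chosen last. We write $o(1)$ for a quantity that vanishes as $h\to0$ with all other parameters fixed, uniformly in $t\ge0$ and in $i,b,\theta$.

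## A Estimates in dimension one

### A.1 One jump removes oscillations

For bounded measurable $g:\mathbb R\to\mathbb C$, let $[g]=\sup_I|\int_Ig(x)\,\mathrm dx|$, where $I$ ranges over bounded intervals.

**Lemma 1.** *There is $C_0$, depending only on $\lambda_r$, such that $\|K_tg\|_2\le C_0[g]$ for all $t\ge0$.*

**Proof.** The paths with exactly one jump contribute

$$
K^1_tg(x,v)=\int_0^t\phi(u)\,g(x+v(t-2u))\,\mathrm du,
$$

where

$$
\phi(u)=\overleftarrow\alpha_u(x,v)\cdot\big((u-vx)_++\lambda_r\big)\cdot\exp\Big(-\lambda_r(t-u)-\int_0^{t-u}(u'+vx-u)_+\,\mathrm du'\Big).
$$

The three factors are non-negative and monotone in $u$. The first and third are at most one.

Suppose $|x|\le t/9$. For $u\ge t/3$, the first factor is at most $\exp(-\int_0^{t/3}(u'-t/9)_+\,\mathrm du')=e^{-2t^2/81}$. For $u\le t/3$, the third is at most $\exp(-\int_0^{2t/3}(u'-4t/9)_+\,\mathrm du')=e^{-2t^2/81}$.

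Hence, for any $x$ and on each of $[0,t/3]$ and $[t/3,t]$, the product of the three suprema is at most

$$
\Gamma_t(x)=(|x|+t+\lambda_r)\big(e^{-2t^2/81}+\mathbf 1_{\{|x|>t/9\}}\big).
$$

On each of these intervals, $\phi$ is bounded by $\Gamma_t(x)$ and has total variation at most $3\Gamma_t(x)$. The integral of $u\mapsto g(x+v(t-2u))$ over any interval has modulus at most $[g]/2$. Integration by parts gives $|K_t^1g(x,v)|\le4\Gamma_t(x)[g]$.

Let $J\varphi(x,v)=((-vx)_++\lambda_r)\,\varphi(x,-v)$. Decomposing the remaining paths at their penultimate jump gives

$$
K_t=K_t^1+\int_0^tP_{t-u}JK_u^1\,\mathrm du .
$$

Since $P_t$ is a contraction,

$$
\|K_tg\|_2\le4[g]\Big(\sup_{u\ge0}\|\Gamma_u\|_2+\int_0^\infty\|\Lambda\Gamma_u\|_2\,\mathrm du\Big).
$$

Both terms are finite because $\pi_1$ has Gaussian tails. $\square$

### A.2 Evolution of a comb

Start the forward ZZP from $g\pi_1\otimes\nu_1$, where $g$ is a probability density. Then $(A_tg)\Pi_1$ is the law of $Z_t$ restricted to the event of no jump. From the state $(y,v)$, this event has probability

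$$
\alpha_t(y,v)=\exp\Big(-\lambda_rt-\int_0^t(vy+u)_+\,\mathrm du\Big).
$$

Put $\overline\alpha_t=\Pi_1(\alpha_t)$. Separating the cases $vy\ge-t/2$ and $vy<-t/2$ gives

$$
0<\overline\alpha_t\le2e^{-t^2/8}. \tag{8}
$$

**Lemma 2.** *For every $\vartheta$ the following hold.*

*(a) $\|K_t(\chi_u(\omega_\vartheta-1))\|_2=o(1)$ for every $u\in\mathbb F_q$.*

*(b) For fixed $t$, both $\Pi_1(A_t\omega_\vartheta)$ and $\Pi_1(A_t(n\mathbf 1_{\{\tau=\vartheta\}}))$ tend to $\overline\alpha_t$ as $h\to0$.*

*(c) If $h\le1/3$, then $\Pi_1(\Lambda\overline\omega_{\vartheta,t})\le5+2\lambda_r$ for all $t$.*

**Proof.** (a) The function $g=\chi_u(\omega_\vartheta-1)$ is bounded by $n$ and has zero $\pi_1$-integral on every cell. Hence $|\int_Ig\,\mathrm d\pi_1|\le2nh$ for every interval $I$. The reciprocal of the Gaussian density has bounded variation on $[-R,R]$, so $[g\mathbf 1_{[-R,R]}]\le C_Rnh$. By Lemma 1 and the inequality $|K_t\varphi|\le P_t|\varphi|$,

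$$
\sup_t\|K_tg\|_2\le C_0C_Rnh+n\,\pi_1(|x|>R)^{1/2}.
$$

Let $h\to0$ and then $R\to\infty$.

(b) Both initial laws give every cell the same mass as $\pi_1$, so they converge weakly to $\pi_1$. The function $\alpha_t$ is bounded and continuous.

(c) We claim that $|y+tv|\,\alpha_t(y,v)\le|y|+1$. This is clear unless $w=|y+tv|-|y|$ is positive. In that case $\alpha_t(y,v)\le e^{-w^2/2}$, and the claim follows from $we^{-w^2/2}\le1$. Therefore

$$
\Pi_1(\Lambda A_t\omega_\vartheta)\le\pi_1(\Lambda\omega_\vartheta)+1\le\pi_1(\Lambda)+h+1 .
$$

To conclude, use $K_t1\le1$ and $\pi_1(\Lambda)\le1.8+\lambda_r$. $\square$

## B Properties of the estimate

### B.1 Accuracy

Let $f^{i,a}$ be the function of $(x_j)_{j\ne i}$ obtained from $f$ by fixing $\iota(x_i)=a$. Set $\Delta^{i,a}=(f^{i,a}-1)\prod_{j\ne i}\omega_{\theta_j}$ and $\Delta_t^{i,a}=P_t^{\otimes(d-1)}\Delta^{i,a}$. Define

$$
I_t=\max_{i,a}\int\mathbf 1\Big\{\sum_{j\ne i}\xi_j\le\ell\Big\}\,|\Delta_t^{i,a}|\,\mathrm d\Pi_1^{\otimes(d-1)}.
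$$

The two expressions in (5) give, respectively,

$$
|\Delta_t^{i,a}|\le\prod_{j\ne i}P_t\omega_{\theta_j}+\frac q{|\mathsf C|}\sum_{w\in b+\mathsf C}\prod_{j\ne i}P_t(g_{w_j}\omega_{\theta_j}), \tag{9}
$$

$$
|\Delta_t^{i,a}|\le\sum_{u\in\mathsf D\setminus\{0\}}\prod_{j\ne i}|P_t(\chi_{u_j}\omega_{\theta_j})| . \tag{10}
$$

Here the $j$-th factor is evaluated at $(x_j,v_j)$. By (9), $I_t\le q+1$. In (10), every factor has integral at most one, and every word $u$ has at least $k$ non-zero entries outside position $i$.

**Lemma 3.** *With $C_1=10+4\lambda_r$, the estimate (7) satisfies*

$$
\mathbb E\big[|s_i-r_i|(X_t,V_t,t)\,\Lambda(X_{t,i})\big]\le C_1qI_t+o(1).
$$

**Proof.** Write $\sigma,\omega,\overline\omega$ for the functions associated with $\theta_i$ and $t$, and $\mathscr R$ for the velocity flip in dimension one. By (3), the left-hand side equals

$$
\int\mathbf 1\Big\{\sum_j\xi_j\le\ell\Big\}\,\big|\sigma(x_i,v_i)F_t(x,v)-F_t(x,\mathscr R_iv)\big|\,\Lambda(x_i)\,\mathrm d\Pi . \tag{11}
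$$

We split $F_t=G_t+(F_t-G_t)$, where $G_t=\prod_jP_t\omega_{\theta_j}$.

By construction, $\sigma\overline\omega=\overline\omega\circ\mathscr R$ and $\sigma\le n/\eta$. Also $P_t\omega-\overline\omega=K_t(\omega-1)$, which is $o(1)$ in $L^2$ by Lemma 2(a). By the Cauchy–Schwarz inequality, $G_t$ contributes at most

$$
\Pi_1\big(\Lambda\,|\sigma P_t\omega-(P_t\omega)\circ\mathscr R|\big)=o(1).
$$

Next, $F-G=\sum_a\mathbf 1_{\{\iota(x_i)=a\}}\,\omega(x_i)\,\Delta^{i,a}$, so that

$$
|F_t-G_t|\le P_t\omega(x_i,v_i)\sum_a|\Delta_t^{i,a}| .
$$

We drop $\xi_i$ from the indicator in (11), which only enlarges the domain. Then $F_t-G_t$ contributes at most

$$
qI_t\,\Pi_1\big(\Lambda\,(\sigma P_t\omega+(P_t\omega)\circ\mathscr R)\big)=qI_t\big(2\Pi_1(\Lambda\overline\omega)+o(1)\big).
$$

Lemma 2(c) and the bound $I_t\le q+1$ complete the proof. $\square$

### B.2 What the queries reveal

Draw $b$ and $\theta$ uniformly, independently of each other and of the sampler's seed. In the *blind run*, the sampler keeps its seed, but every query $(i,x,v,t)$ is answered by $\sigma_{\theta_i}(x_i,v_i,t)$. The output $Y^0$ of this run is independent of $b$. By (7), $Y=Y^0$ unless some query of the blind run has $\sum_j\xi_j>\ell$.

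**Lemma 4.** *Consider a sampler with budget $N$.*

*(a) If $\ell=0$, then $\mathbb P(Y\ne Y^0)\le2dN/n$.*

*(b) If $\ell>0$, $n\ge4$ and $N\le n\ell/100$, then $\mathbb P(Y\ne Y^0)\le2^{-\ell/4}+N2^d(4/n)^{\ell/2}$.*

**Proof.** The blind run is determined by the seed and by at most $2N$ adaptive tests of the form "$\theta_j=\vartheta$".

(a) Run the sampler as if all tests were negative. The resulting queries do not depend on $\theta$, and each has $\sum_j\xi_j>0$ with probability at most $2d/n$. If none does, this run coincides with both the blind run and the true run.

(b) Call a coordinate *spent* once it has had a positive test or at least $n/2$ tests. Conditionally on the seed and the past tests, the values $\theta_j$ of the unspent coordinates are independent. Each is uniform on a set with more than $n/2$ elements.

At most $4N/n\le\ell/25$ coordinates receive $n/2$ or more tests. The number of positive tests on unspent coordinates is stochastically dominated by a $\mathrm{Bin}(2N,2/n)$ variable, whose mean is at most $\ell/25$. By the Chernoff bound, it reaches $\ell/4$ with probability at most $(4e/25)^{\ell/4}\le2^{-\ell/4}$. Outside this event, at most $\ell/2$ coordinates are ever spent.

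A query with $\sum_j\xi_j>\ell$ must then have $\xi_j=1$ for more than $\ell/2$ unspent coordinates. At the moment any query is issued, these indicators are conditionally independent, with means at most $4/n$. A union bound over sets of coordinates and over queries gives the second term. $\square$

## C Proofs of the main results

For $b$ and $\theta$ random as above, generate $X\sim\mu_\star$ by drawing $W$ uniformly from $b+\mathsf C$ and then the coordinates $X_j\sim g_{W_j}\omega_{\theta_j}\pi_1$ independently. After averaging over $b$ and $\theta$, the pairs $(X_j,W_j)$ are i.i.d. and $X_j\sim\pi_1$. Independently of $X_j$, the label $W_j$ is set to $\iota(X_j)$ with probability $\beta$ and is otherwise drawn uniformly. We call this the *averaged law*.

### C.1 Proof of Theorem 1

**Parameters.** Let $\varepsilon=\delta/3$. Let $\iota$ label the $q$ consecutive intervals of $\pi_1$-mass $1/q$, and let $\overline x_a$ be the mean of $\pi_1$ on $\{\iota=a\}$. For a word $w$, write $\overline x_w=(\overline x_{w_j})_j$. Under the averaged law,

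$$
\mathbb E(X_j-\overline x_{W_j})^2\le\mathbb E(X_j-\overline x_{\iota(X_j)})^2+2(1-\beta).
$$

The first term on the right vanishes as $q\to\infty$, because the Gaussian quantile function is square integrable. Fix $q$ and $\beta$ so that the sum is at most $\varepsilon^2/2$.

By (4), we can fix $\kappa\in(0,1/2)$ such that $k=\lceil\kappa d\rceil$ gives $|\mathsf C|\le e^{\varepsilon^2d/4}$ for large $d$.

For $u\ne0$ we have $\pi_1(\chi_u)=0$, so (2) implies $\|P_t\chi_u\|_1\to0$ as $t\to\infty$. Using also (8), fix $t_0$ such that

$$
\varrho:=\max_{u\ne0}\|P_{t_0}\chi_u\|_1+2\overline\alpha_{t_0}\le(eq)^{-1/\kappa}.
$$

Finally set

$$
\eta=\frac12,\qquad p=\frac{(1-\beta)\overline\alpha_{t_0}}4,\qquad \ell=\frac{pd}4,\qquad n=\Big\lfloor\frac{(1-\beta)B}{2q}\Big\rfloor .
$$

Then (6) holds, and $q,\beta,\kappa,t_0,p$ depend only on $\lambda_r$ and $\delta$.

**Accuracy for $t\ge t_0$.** Let $u\ne0$. We use the decomposition

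$$
P_t(\chi_u\omega_\vartheta)=K_t\chi_u+K_t(\chi_u(\omega_\vartheta-1))+A_t(\chi_u\omega_\vartheta). \tag{12}
$$

At time $t_0$ we have $\|K_{t_0}\chi_u\|_1\le\|P_{t_0}\chi_u\|_1+\overline\alpha_{t_0}$. Parts (a) and (b) of Lemma 2 then give $\|P_{t_0}(\chi_u\omega_\vartheta)\|_1\le\varrho+o(1)$. By contraction, the same bound holds at all later times. Hence (10) yields

$$
I_t\le q^d\varrho^k+o(1)\le e^{-d}+o(1).
$$

**Accuracy for $t\le t_0$.** We have $g_a\omega_\vartheta\ge\frac12(1-\beta)\,n\mathbf 1_{\{\tau=\vartheta\}}$. Consider a coordinate with initial density $g_a\omega_\vartheta$. By Lemma 2(b), with probability at least $2p-o(1)$ it starts on a tooth and makes no jump up to time $t_0$. This probability is at least $p$ for small $h$, and the same holds for the initial density $\omega_\vartheta$. On this event, $\xi_j(X_t,t)=1$.

Under each product law in (9), the indicators $(\xi_j)_{j\ne i}$ are therefore independent with means at least $p$. As $\ell\le p(d-1)/2$, the Chernoff bound gives

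$$
I_t\le(q+1)e^{-p(d-1)/8}.
$$

Together with Lemma 3, the two cases show that H2($e^{-pd/10}$) holds for all $b$ and $\theta$, provided $d$ is large and then $h$ is small. We also take $h<\delta$, which gives the moment bound.

**The continuous-time model.** Let $T=d\ge t_0$. The expansion (5) and the bound obtained from (12) give $\Pi(|F_T-G_T|)\le e^{-d}+o(1)$. By Lemma 2 and (8),

$$
\Pi(|G_T-1|)\le\sum_j\|P_T(\omega_{\theta_j}-1)\|_1\le2d\,\overline\alpha_T+o(1)\le4de^{-d^2/8}+o(1).
$$

Thus $D_T$ is exponentially small in $d$ for small $h$, whatever the value of $B$. Part (i) follows from Proposition 1.

**The true and blind runs agree.** Choose $B_0$ so that $n\ge4^{1+16/p}$, and $d_0$ so that $\ell\ge4$. If $c\le p(1-\beta)/(1600q)$, then $N\le cdB\le n\ell/100\le nd/4$. Consequently

$$
N(4/n)^{\ell/2}\le d\,(4/n)^{\ell/4}\le d\,4^{-d}.
$$

Lemma 4(b) gives

$$
\mathbb P(Y\ne Y^0)\le2^{-pd/16}+d\,2^{-d}. \tag{13}
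$$

**The blind output is far from the data.** Define

$$
S_b=\Big\{x:\ |x|\ge(1-\varepsilon)\sqrt d,\ \ \min_{w\in b+\mathsf C}|x-\overline x_w|\le\varepsilon\sqrt d\Big\}.
$$

Under the averaged law, $|X|^2$ and $|X-\overline x_W|^2$ are sums of i.i.d. subexponential variables. Their terms have means $1$ and at most $\varepsilon^2/2$, respectively. Hence, for some $c_1>0$ depending only on $\delta$,

$$
\mathbb E\big[1-\mu_\star(S_b)\big]\le2e^{-c_1d}. \tag{14}
$$

For a uniform label $U$, the variable $\overline x_U$ is a conditional expectation of a standard normal variable. By Jensen's inequality, $\mathbb Ee^{y\overline x_U}\le e^{y^2/2}$ for all real $y$. For each fixed $w\in\mathsf C$, the word $b+w$ is uniform and independent of $Y^0$. A union bound shows that, with probability at least $1-|\mathsf C|e^{-\varepsilon^2d/2}\ge1-e^{-\varepsilon^2d/4}$,

$$
\langle Y^0,\overline x_w\rangle\le\varepsilon\sqrt d\,|Y^0|\qquad\text{for all }w\in b+\mathsf C. \tag{15}
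$$

On this event, every $x\in S_b$ satisfies $\langle Y^0,x\rangle\le2\varepsilon\sqrt d\,|Y^0|$. Therefore

$$
|x-Y^0|^2\ge(1-\varepsilon)^2d-4\varepsilon\sqrt d\,|Y^0|+|Y^0|^2\ge\big((1-\varepsilon)^2-4\varepsilon^2\big)d\ge(1-\delta)^2d .
$$

By (13), (14) and (15), for small $c$ and large $d$ the quantity

$$
1-\mu_\star(S_b)+\mathbb P\big(\operatorname{dist}(Y,S_b)<(1-\delta)\sqrt d\ \big|\ b,\theta\big)
$$

has mean at most $e^{-cd}$. It is thus at most $e^{-cd}$ for some pair $(b,\theta)$, which proves (ii). $\square$

### C.2 Proof of Theorem 2

**Parameters.** We may assume $N\ge1$. Take $q=2$, and let $(k,\rho)$ be either $(\lceil d/4\rceil,\,d/200)$ or $(d-1,\,1)$. In both cases $d/4\le k<d$.

We claim that a uniform word $U$ satisfies

$$
\mathbb P\big(d_{\mathrm H}(U,\mathsf C)\ge\rho\big)\ge1/2, \tag{16}
$$

where $d_{\mathrm H}$ is the Hamming distance. If $\rho\le1$, this holds because $\mathsf C$ is a proper subspace, by the first inequality in (4). Otherwise $d>200$ and $k\le0.255d$. With $H$ the binary entropy, the number of words within distance $\rho$ of $\mathsf C$ is then at most $2^{(H(0.255)+H(0.005))d}\le2^{0.9d}$, which proves (16).

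Set

$$
m=(C_0+1)(8C_1)^4M^{-1/k},\qquad L=512\,d/\rho,
$$

and choose

$$
\iota(x)=\lfloor mx\rfloor\bmod2,\qquad \beta=1-1/L,\qquad \eta=1/m,\qquad \ell=0,\qquad n=8dN .
$$

The two labels have equal mass by the symmetry of $\pi_1$. By (6), H1($B$) holds with $B=2Lnm$.

**Accuracy.** We have $[\chi_1]\le1/m$. Moreover $|A_t(\chi_1\omega_{\theta_j})|\le\eta$ on $\{\xi_j=0\}$. By (12), Lemma 1 and Lemma 2(a),

$$
\int_{\{\xi_j=0\}}|P_t(\chi_1\omega_{\theta_j})|\,\mathrm d\Pi_1\le\frac{C_0+1}m+o(1).
$$

As $\ell=0$, the domain of integration in $I_t$ is a product set. Hence (10) gives

$$
I_t\le2^d(8C_1)^{-4k}M+o(1)\le(4C_1)^{-d}M+o(1).
$$

By Lemma 3, the error in H2 is at most $M/2+o(1)$. So H2($M$) and the moment bound hold for small $h$.

**A test function.** Let $\zeta(y)=\chi_1(y)\min\{1,\,Lm\operatorname{dist}(y,\mathbb Z/m)\}$ and

$$
\Psi_b(x)=\min_{w\in b+\mathsf C}\Big(\sum_j\big(\zeta(x_j)-(-1)^{w_j}\big)^2\Big)^{1/2}.
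$$

Both functions are $Lm$-Lipschitz.

If $\iota(x_j)\ne w_j$, the $j$-th summand is at least one. Hence $\Psi_b(x)^2\ge d_{\mathrm H}(\iota(x)-b,\mathsf C)$, with $\iota$ applied coordinatewise. The word $\iota(Y^0)-b$ is uniform, and $\mathbb P(Y\ne Y^0)\le1/4$ by Lemma 4(a). By (16),

$$
\mathbb E\Psi_b(Y)\ge\sqrt\rho/4 .
$$

The sum of the Gaussian density over any grid of spacing $1/m$ is at most $m+1\le2m$. Therefore

$$
\pi_1\big(\operatorname{dist}(\cdot,\mathbb Z/m)<1/(Lm)\big)\le4/L .
$$

Taking $w=W$ under the averaged law, we get

$$
\mathbb E\Psi_b(X)^2\le d\,\big(4(1-\beta)+4/L\big)=\rho/64 .
$$

Thus $\mathbb E\Psi_b(Y)-\mathbb E\Psi_b(X)\ge\sqrt\rho/8$. For some pair $(b,\theta)$ it follows that

$$
W_1(\mu_\star,\mathcal L(Y))\ge\frac{\sqrt\rho}{8Lm}=\frac{\rho^{3/2}M^{1/k}}{4096\,(C_0+1)(8C_1)^4\,d}.
$$

The first choice of $(k,\rho)$ gives $c\sqrt d\,M^{4/d}$, since $M\le1$ and $k\ge d/4$. The second gives $c\,d^{-1}M^{1/(d-1)}$. We use whichever is larger. $\square$

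### C.3 Details for the remarks

**Remark 1.** Let $\mathbf G(r)=1/(1+r)$. The explicit ratio matching loss is a time average of

$$
\sum_i\mathbb E\big[(\mathbf G(s_i)-\mathbf G(r_i))^2(X_t,V_t,t)+(\mathbf G(s_i)-\mathbf G(r_i))^2(X_t,\mathscr R_iV_t,t)\big].
$$

Applying $\mathscr R_i$ turns both $r_i$ and the estimate (7) into their reciprocals, and $\mathbf G(1/r)=1-\mathbf G(r)$. The two squares are therefore equal. Each is at most $|s_i-r_i|$, because $\mathbf G$ is 1-Lipschitz with values in $[0,1]$.

**Remark 2.** Use the simplified ratio in the second line of (7). The blind run does not change. The error is now given by (11) with $F_t$ averaged over $(v_j)_{j\ne i}$. Neither $\sigma$ nor the indicator depends on these variables, so by the triangle inequality the error does not increase.

**Remark 3.** Keep $s$, so that the law of $Y$ does not change. Convolve $F$ with a narrow Gaussian kernel and normalise. This preserves H1($B$), and the result tends to $F$ in $L^2(\pi)$ as the width vanishes.

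The error in H2 equals $\int|s_iF_t-F_t\circ\mathscr R_i|\,\Lambda\,\mathrm d\Pi$, which is a Lipschitz function of $F\in L^2(\pi)$, uniformly in $t$. The other quantities in the theorems are continuous in $F\in L^2(\pi)$. After decreasing $c$, all the inequalities we proved are strict, so they persist for a narrow enough kernel.

## D Proof of Proposition 1

Under H1($B$), each marginal of $\mu_\star$ has density at most $B$ with respect to $\pi_1$. The same then holds for $X_{t,i}$ at all times. Conditioning on $Z_0$ and applying (2) in each coordinate gives the bound on $D_T$. Moreover $\mathbb Ee^{y|X_{t,i}|}\le2Be^{y^2/2}$ for $y>0$, so $\mathbb E|X_{t,i}|\le\sqrt{2\log(2B)}$.

To simulate the continuous-time model, propose a flip of coordinate $i$ at the known rate $B\lambda_i(x,\mathscr R_iv)$. Accept it if an independent uniform variable on $[0,1]$ is below $s_i/B$. Each proposal costs one query.

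Construct the exact reversal in the same way from $r_i$. Couple the two initial states maximally, and use the same proposals and uniform variables while the processes agree. The initial states differ with probability $D_T$. Afterwards, the processes can separate only at a proposal of the exact reversal whose uniform variable falls between $r_i/B$ and $s_i/B$. The expected number of such proposals is

$$
\sum_i\int_0^T\mathbb E\big[|s_i-r_i|(X_t,V_t,t)\,\lambda_i(X_t,\mathscr R_iV_t)\big]\,\mathrm dt\le MTd .
$$

The exact reversal ends with position law $\mu_\star$, which proves the bound for $\overline X_T$.

Finally, the expected number of proposals of the exact reversal is at most $dBT(\lambda_r+\sqrt{2\log(2B)})$. By Markov's inequality, their number exceeds the stated budget with probability at most $\varepsilon$. The sampler runs the thinning procedure and returns $0$ if it would exceed its budget. Its error is at most $D_T+MTd+\varepsilon$. $\square$
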